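# Combinatorial V-structure search needs time exponential in the square of the number of genes, under the Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causal gene; V-structure; Hidden confounder; Exact algorithm; Lower bound

## Abstract

Cai, Zhang and Hao proposed to identify causal genes by selecting a most significant conflict-free set of V-structures, without constructing a Bayesian network. We show that, under the Exponential Time Hypothesis, this problem is much harder than its acyclic counterpart. On $m$ genes, the best acyclic selection can be found in time $2^m\mathrm{poly}(m)$. The best conflict-free selection cannot be found in time $2^{o(m^2)}$, even if all weights are equal and only the direction of one edge is wanted. A $2^{m^2/4}\mathrm{poly}(m)$ algorithm matches this bound up to the constant in the exponent. Removing statistical noise helps little: time $2^{o(m^2/\log m)}$ is still impossible for equally weighted V-structures obtained by perfect tests from a faithful network with $O(\log m)$ hidden variables. In contrast, if every unshielded triple is a V-structure and the weights are equal, we prove that some optimum is acyclic.

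## 1. Introduction

Gene expression studies measure thousands of genes on few patients, and independence tests on such data often give contradictory causal directions. Cai, Zhang and Hao (2013) turned this difficulty into an optimization problem. They collect the V-structures supported by the tests, keep a most significant subset in which no edge is used in both directions, and read the causal genes from that subset. They state that the problem is NP-hard, apply a greedy heuristic, and ask for algorithms with guarantees.

There are two reasons to hope for a good exact algorithm. Firstly, the formulation drops acyclicity, the global constraint of Bayesian network learning. Even with that constraint, dynamic programming needs only about $2^m$ steps on $m$ genes. Secondly, one might expect hard conflicts to come from erroneous tests, and to disappear as samples accumulate.

We show that both hopes fail under the Exponential Time Hypothesis (ETH). Table 1 summarizes the results. The lower bounds hold for equal weights, and already apply to orienting one specified edge as in an optimal solution.

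**Table 1.** Time for exact search on $m$ genes, up to polynomial factors.

| Instances | Impossible under ETH | Sufficient |
|---|---|---|
| Arbitrary lists of V-structures | $2^{o(m^2)}$ | $2^{m^2/4}$ |
| Degree $O(m^\gamma)$, fixed $\gamma\in[0,1]$ | $2^{o(m^{1+\gamma})}$ | $2^{O(m^{1+\gamma})}$ |
| Perfect tests, faithfulness, $O(\log m)$ hidden variables | $2^{o(m^2/\log m)}$ | $2^{m^2/4}$ |
| All unshielded triples, equal weights | | $2^m$ |

The last row covers faithful networks in which all dependence is due to hidden confounders. For equal weights, the nearly quadratic exponent in the third row therefore needs both confounding and direct regulation.

Section 2 reviews related work and Section 3 gives the definitions. Section 4 proves the lower bounds, Section 5 gives the algorithms, and Section 6 concludes.

## 2. Related work

Conflicting V-structures are a familiar problem of constraint-based causal discovery. They have been handled by majority rules and bidirected edges (Colombo & Maathuis, 2014), by leaving edges unoriented (Strobl, Spirtes, & Visweswaran, 2016), and by exact optimization over causal graphs (Hyttinen, Eberhardt, & Järvisalo, 2014).

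The only earlier lower bound we know for the present formulation is Theorem 1 of Cai et al. (2013). Its proof sketch assigns a conflicted edge to each edge of an arbitrary graph, although a V-structure has only two edges. We do not rely on it. Recent exponential lower bounds on the number of independence tests (Franquesa Monés, Zhang, & Uhler, 2026) concern a different resource. Here all test results are given.

For acyclic models, dynamic programming over subsets is standard (Ott, Imoto, & Miyano, 2004). The largest number of V-structures in an acyclic orientation of a graph is its *immorality number*, which is NP-hard to compute (Radhakrishnan, Solus, & Uhler, 2017). Theorem 4 shows that allowing cycles never increases this number. Its proof adapts the pivot step of Ailon, Charikar and Newman (2008) from tournaments to arbitrary graphs.

Superlinear exponents under ETH are known for rainbow coloring (Kowalik, Lauri, & Socała, 2018) and list edge coloring (Kowalik & Socała, 2018). Theorem 1 compresses an instance by harmonious coloring (Lee & Mitchem, 1987), a tool used for lower bounds by Agrawal, Lokshtanov, Saurabh and Zehavi (2017).

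That compression does not suffice with perfect tests, because merging genes creates V-structures that cannot be omitted from the list. Theorem 2 instead places the routing network of Beneš (1964) on pairs of genes. Routing at a logarithmic loss is familiar from Marx (2010), and our couplings and biases are in the spirit of spin-glass reductions (Barahona, 1982).

## 3. Preliminaries

We treat the disease state as one of the $m$ genes. Two genes are adjacent in the *skeleton* if no set of other genes makes them conditionally independent. A triple $(a,c,b)$ is *unshielded* if $c$ is adjacent to $a$ and $b$, while $a$ and $b$ are distinct and nonadjacent. We identify $(a,c,b)$ with $(b,c,a)$.

**Definition 1 (V-structure).** An unshielded triple is a V-structure $a\to c\leftarrow b$, with *collider* $c$, if some set $Z$ satisfies $a\perp b\mid Z$ and $a\not\perp b\mid Z\cup\{c\}$. Two V-structures *conflict* if they use an edge in opposite directions.

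**Definition 2 (V-structure search).** The input is a simple graph on $m$ genes, a list $\mathbb S$ of unshielded triples regarded as V-structures, and significances $s_i\in(1/2,1)$. The task is to find a conflict-free $R\subseteq\mathbb S$ maximizing
$$F(R)=\prod_{i\in R}s_i\prod_{i\in\mathbb S\setminus R}(1-s_i).$$

Equivalently, we maximize the sum over $R$ of the positive weights $\log(s_i/(1-s_i))$. A set is conflict-free exactly when some orientation of the skeleton realizes all its members. We may therefore optimize over orientations, with directed cycles allowed. For equal weights, the objective is the number of listed triples realized.

**Definition 3 (Edge query).** Given an instance and one edge, return a direction that this edge has in some optimal orientation.

An optimal $R$ answers every edge query, so lower bounds for edge queries apply to the search problem.

**Definition 4 (Noise-free instance).** An instance is *noise-free* if its graph and list are exactly the skeleton and V-structures of a distribution faithful to a Bayesian network, some of whose variables may be hidden.

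Every directed acyclic graph has a faithful distribution in which all variables have two states (Meek, 1995). We will use networks whose hidden variables have no parents. The *mixed graph* of such a network keeps the directed edges between genes, and has $a\leftrightarrow b$ whenever $a$ and $b$ share a hidden parent. Suppose that:

- **(M1)** No bidirected edge joins a gene to one of its ancestors.
- **(M2)** No two nonadjacent genes are joined by a path on which every interior gene has two arrowheads and is an ancestor of an endpoint.

Then the mixed graph is a maximal ancestral graph. It has the same separation statements among genes as the network, and two genes can be separated exactly when they are nonadjacent in it (Richardson & Spirtes, 2002).

Under faithfulness, the V-structures are then exactly the unshielded triples with two arrowheads at the middle gene. Indeed, the middle gene of such a triple belongs to no separating set of the endpoints. The middle gene of any other unshielded triple belongs to all of them.

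Finally, ETH implies that 3-SAT with $M$ clauses has no $2^{o(M)}$ algorithm (Impagliazzo, Paturi, & Zane, 2001).

## 4. Combinatorial formulation and lower bounds

### 4.1. V-structures and cuts

Let $D$ be a directed multigraph on $N$ vertices, with loops allowed, in which every in-degree and out-degree is two. For $\chi\in\{-1,1\}^N$, let $\mathrm{uncut}(\chi)$ count the arcs whose ends have equal signs. For $\beta\in\{-1,0,1\}^N$, put
$$\mathrm{cost}_\beta(\chi)=\mathrm{uncut}(\chi)-\sum_v\beta_v\chi_v .$$

**Lemma 1.** *Under ETH, no $2^{o(N)}$ algorithm, given $D$, $\beta$ and a vertex $v$, returns the sign of $v$ in some minimizer of $\mathrm{cost}_\beta$.*

**Proof.** Such an algorithm would minimize $\mathrm{uncut}$ with $N$ calls. Start with $\beta=0$, query the vertices in turn, and set each $\beta_v$ to the answer. Each update retains exactly those minimizers that agree with the answer. The final $\beta$ therefore minimizes $\mathrm{uncut}$.

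Now take a 3-SAT formula. Replace each clause $a\vee b\vee c$ by the not-all-equal clauses $(a,b,w)$ and $(\neg w,c,f)$, where $w$ is new for each clause and $f$ is one common new variable. This preserves satisfiability and unsatisfiability, since by symmetry we may take $f$ false. Let $M$ be the number of new clauses.

For a variable with $t$ occurrences, create a directed cycle of length $2t$, labeled alternately by the variable and its negation. For each clause, put a directed triangle on three vertices carrying its literals, keeping the triangles vertex-disjoint. Put a loop on each of the other $3M$ vertices. This gives a valid $D$ with $N=6M$.

Every loop and at least one arc of each triangle is uncut. Exactly $4M$ arcs are uncut if and only if the signs alternate on each variable cycle and no triangle is constant. This is achievable exactly when the formula is satisfiable. ∎

Two edges $e,e'$ are *coupled at $c$* if they form a listed triple with collider $c$. An orientation *breaks* this coupling if exactly one of the two edges points into $c$. Both reductions use the identity
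$$[e\to c]\,[e'\to c]=\tfrac12[e\to c]+\tfrac12[e'\to c]-\tfrac12[\text{broken}],\tag{1}$$
where brackets denote indicators.

### 4.2. Conflicts among few genes

**Theorem 1.** *Assume ETH and fix $\gamma\in[0,1]$. Edge queries cannot be answered in time $2^{o(m^{1+\gamma})}$, even for equal weights and triangle-free skeletons of maximum degree $O(m^\gamma)$. In particular, V-structure search has no $2^{o(m^2)}$ algorithm.*

**Proof.** Take $D$ and $\beta$ as in Lemma 1. For each vertex $v$, create an edge $v^-v^+$, and let $\chi_v=1$ mean $v^-\to v^+$. For each arc from $v$ to $w$, create a path $v^+,p_1,p_2,p_3,w^-$ with new interior genes. List the five consecutive triples of
$$v^-,\ v^+,\ p_1,\ p_2,\ p_3,\ w^-,\ w^+ .$$

Each edge has equally many couplings at its two ends. By (1), the number of realized triples is a constant minus half the number of broken couplings. The five couplings of an arc are all unbroken exactly when its six edges alternate in direction. Given $\chi$, this is possible if $\chi_v\ne\chi_w$. Otherwise one break is necessary and sufficient.

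If $\beta_v=1$, attach a new leaf $\ell$ to $v^+$ and list $(v^-,v^+,\ell)$. If $\beta_v=-1$, do the same with $v^-$ and $v^+$ exchanged. The leaf edge may always point away from the leaf, so this triple contributes $(1+\beta_v\chi_v)/2$. The best value for a given $\chi$ is thus a constant minus $\mathrm{cost}_\beta(\chi)/2$, and every optimal orientation gives a minimizer.

The graph has $n_0=\Theta(N)$ vertices and degree at most four. Assign types $0,1,2,3,4$ to the genes $v^-,v^+,p_1,p_2,p_3$, respectively. Give each leaf the type of the other endpoint of its triple. Adjacent genes then have consecutive types modulo five.

We next merge genes without merging edges. Choose an integer $s=\Theta(n_0^{\gamma/(1+\gamma)})$. Color the vertices one at a time, avoiding:

1. colors already used $s$ times;
2. colors of vertices within distance two;
3. for each colored neighbor, the colors already joined by an edge to that neighbor's color.

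At most $n_0/s+16+16s=O(n_0/s)$ colors are forbidden, so $O(n_0/s)$ colors suffice. The last two rules ensure that distinct edges receive distinct pairs of colors.

Identify vertices of equal color and type. The resulting graph has the same edges, up to renaming. It is triangle-free because its types map it to a five-cycle, so every listed triple remains unshielded. Orientations correspond bijectively and realize the same listed triples.

There are now $m=\Theta(N/s)$ genes, of degree at most $4s=O(m^\gamma)$, and $m^{1+\gamma}=\Theta(N)$. Lemma 1 completes the proof. ∎

### 4.3. Conflicts caused by hidden variables

The preceding construction chooses freely which triples to list. In a noise-free instance, the network determines the whole list. To control it we use the following form of Beneš's routing theorem.

**Lemma 2.** *Let $x,z:E\to\{0,1\}^q$ be injective maps on a finite set. In polynomial time one can find $u:E\to\{0,1\}^q$ such that, for every $0\le i\le q$, both maps*
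$$(u_1,\dots,u_i,x_{i+1},\dots,x_q),\qquad(u_1,\dots,u_i,z_{i+1},\dots,z_q)\tag{2}$$
*are injective.*

**Proof.** Suppose that $u_1,\dots,u_{i-1}$ have been chosen. The pairs of elements agreeing on $(u_{<i},x_{>i})$ form a matching, and so do the pairs agreeing on $(u_{<i},z_{>i})$. A union of two matchings is bipartite. Let $u_i$ be a proper two-coloring of it. ∎

**Theorem 2.** *Under ETH, edge queries cannot be answered in time $2^{o(m^2/\log m)}$, even on equally weighted noise-free instances arising from networks of two-state variables, only $O(\log m)$ of which are hidden.*

**Proof.** Take $D$ and $\beta$ as in Lemma 1, with $N$ large. We build in polynomial time an instance with $O(\sqrt{N\log N})$ genes.

**Step 1: The working genes.** Put
$$q=\lceil\log_2N\rceil+1,\qquad r=\lfloor(q-\log_2q)/2\rfloor .$$
Give each vertex $v$ of $D$ a distinct name $(v',v'')\in\{0,1\}^{r-1}\times\{0,1\}^{q-r}$. For an arc from $v$ to $w$, set
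$$x=(j,v',v''),\qquad z=(w'',w',j').$$
Here the bit $j$ distinguishes the two arcs leaving $v$, and $j'$ distinguishes the two arcs entering $w$. Obtain $u$ from Lemma 2. Each arc now assigns a value to each of the $3q$ coordinates $x_i,u_i,z_i$.

We maintain two sets of coordinates, initially $I=\{x_2,\dots,x_r\}$ and $J=\{x_{r+1},\dots,x_q\}$. They change one coordinate at a time:

1. Add $x_1$ to $I$.
2. For $i=1,\dots,q$, add $u_i$ to $I$ if $i\le q-r$ and to $J$ otherwise, and then delete $x_i$.
3. For $i=q,\dots,1$, add $z_i$ to $I$ if $i\le r$ and to $J$ otherwise, and then delete $u_i$.
4. For $i=r+1,\dots,q-r$, add $z_i$ to $I$, and then delete it from $J$.
5. Delete $z_q$ from $J$.

For each successive value of $I$, create a *layer* with one gene for each assignment in $\{0,1\}^I$. These layers form the side $A$. The successive values of $J$ form the side $B$ in the same way. Let $U=A\cup B$. The first and last layers of each side, and their genes, are *terminal*.

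Layers created for indices $r<i\le q-r$ have sizes forming a bounded number of geometric progressions, each with largest term at most $2^{q-r}$. The first layer of $B$ has size $2^{q-r}$. The other $O(q)$ layers have size at most $2^{r+1}$. Hence
$$|U|=O(q2^r+2^{q-r})=O(\sqrt{N\log N}).$$

Define a graph $H$ on $U$, whose edges will be the *nonadjacent* pairs of the skeleton. Join two genes in consecutive layers of one side when one assignment is a restriction of the other. The first layer of $A$ and the last layer of $B$ are both indexed by $\{0,1\}^{r-1}$; join equal strings. Do the same for the last layer of $A$ and the first layer of $B$, both indexed by $\{0,1\}^{q-r}$. The graph $H$ has degree at most four.

Call a pair of distinct genes of $U$ a *cell* if it is not an edge of $H$. A cell is *crossing* if it joins $A$ to $B$.

**Step 2: The network.** For each $a\in A$, add a group $C_a$ of 20 control genes. Add a spare group $C_0$ of $20|A|$ control genes, and let $C$ contain all control genes. Finally add source genes $p_1,\dots,p_L$, where $L=|U|+16$. Thus $m=O(|U|)$.

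Assign heights as follows.

| Gene | terminal in $B$ | other in $B$ | terminal in $A$ | other in $A$ | in $C$ |
|---|---|---|---|---|---|
| Height $h$ | 0 | 5 | 10 | 15 | $L$ |

Each $g\in U\cup C$ has parents $p_1,\dots,p_{h(g)}$. Each $b\in B$ also has $t(a,b)$ parents in $C_a$, for integers $t(a,b)\in[0,20]$ chosen in Step 5. Give $b$ enough parents in $C_0$ to bring its number of control parents to exactly $20|A|$.

The bidirected edges are all cells, all pairs within $C$, and all pairs $\{a,c\}$ with $a\in A$ and $c\in C\setminus C_a$.

Each bidirected edge lies within $U$ or within $A\cup C$. On either set, the complement of the bidirected graph has degree at most 24. The edges of such a graph can be covered by $O(\log m)$ cliques (Alon, 1986). To see this, select each vertex with probability $1/2$, and discard every selected vertex that has a selected non-neighbor. The result is a clique containing any given edge with probability at least $2^{-50}$. A union bound shows that $O(\log m)$ independent trials suffice. Give each clique one hidden parent.

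Condition (M1) holds because no bidirected edge meets a source or joins $C$ to $B$.

For (M2), consider an interior gene of a forbidden path. It has an arrowhead and a child, so it lies in $C$. All its proper descendants lie in $B$, so one endpoint of the path lies in $B$. The path edge at that endpoint is directed from $C$ to $B$. It has no arrowhead at its interior end, a contradiction.

The noise-free list therefore consists of all unshielded triples with two arrowheads at the middle gene. In particular, cells $\{g,c\}$ and $\{g',c\}$ are coupled exactly when $gg'\in H$. A cell is coupled with at most four cells at each end.

**Step 3: Biases on the cells.** Consider an optimal orientation. No listed triple uses a directed edge of the network backwards. We may therefore give all these edges their network directions, without changing any cell or losing optimality.

Every edge between $a\in A$ and $c\in C$ then points into $c$. Otherwise, reversing it would destroy at most $|U|$ triples, since all non-neighbors of $c$ lie in $U$. It would create $L-h(a)>|U|$ triples $a\to c\leftarrow p_i$.

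This fixes every non-cell edge that meets $U$. For a cell $\{g,g'\}$, define its *bias* $\varphi(g,g')$ as the number of listed triples that $g\to g'$ realizes with non-cell edges, minus the corresponding number for $g'\to g$. Then
$$\varphi(g,g')=
\begin{cases}
h(g')-h(g)+t(g,g'),& g\in A,\ g'\in B,\\
h(g')-h(g),& g,g'\text{ on the same side}.
\end{cases}\tag{3}$$

Indeed, the sources contribute the height difference. No control gene points into $A$, and the control genes nonadjacent to $a\in A$ are exactly those of $C_a$. For a cell within $B$, the control genes contribute the difference between the numbers of control parents of its ends, which is zero.

We have $5\le h(a)-h(b)\le15$ for $a\in A$ and $b\in B$. By (3), we can give each crossing cell any integer bias in $[-5,5]$, independently of the others.

A bias of five forces a cell's direction in an optimum, since turning a cell destroys at most four triples made of two cells. In particular, a cell within one side that joins a terminal gene to a nonterminal gene points into the latter. Call these cells *pinned*.

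**Step 4: The live cells.** A *stage* is the pair of current layers at some moment of the schedule in Step 1. At each stage, an arc of $D$ specifies one gene in each layer, through its values on $I$ and $J$. The only stages with two terminal layers are the first and the last, so these pairs are all crossing cells. Their sequence is the *wire* of the arc.

The wire of an arc from $v$ to $w$ starts at a cell $X_v$ determined by $v$ and ends at a cell $Y_w$ determined by $w$. At every intermediate stage, $I\cup J$ contains the coordinates of one of the maps (2). Distinct wires therefore share no intermediate cell.

Write $X_v=\{a,b\}$ and $Y_v=\{a^*,b^*\}$, with $a,a^*\in A$. The genes $a,b^*$ both carry $v'$, and $b,a^*$ both carry $v''$. Hence $a,b,b^*,a^*$ is a chordless four-cycle of the skeleton, which we call the *square* of $v$.

Call a cell *live* if it lies on a wire or a square. Give every crossing cell that is not live a bias of five toward $B$, and call it pinned as well. We now list all couplings of live cells with other cells.

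- **Two live crossing cells.** They share one gene, and their other genes lie in consecutive layers of one side. They therefore occur at consecutive stages. By the definition of $H$, one is obtained from the other by deleting a coordinate. So they are consecutive on the wire through the cell with more coordinates. Conversely, consecutive cells of a wire are coupled.
- **A live crossing cell and a crossing cell that is not live.** The latter is pinned.
- **A live crossing cell $\{g,c\}$ and a non-crossing cell $\{g',c\}$.** Here $gg'\in H$ joins the two sides, so $g$ and $g'$ are terminal. If $c$ is nonterminal, the second cell is pinned. Otherwise the first cell is some $X_v$ or $Y_v$, and the second lies on the same square.
- **A non-crossing cell of a square.** It is coupled with the two crossing cells of its square. Every other cell coupled with it joins their common terminal gene to a nonterminal gene of the same side, and is pinned away from the common gene.

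Thus live cells are coupled only with live or pinned cells. The couplings between live cells are exactly those along wires and around squares. Each $X_v$ and $Y_v$ has four such couplings, and every other live cell has two.

**Step 5: Balancing the biases.** For a live cell $e$ and an end $g$ of $e$, let $\kappa(e,g)$ be the sum of two terms:

- the number of pinned cells that are coupled with $e$ at $g$ and point into $g$;
- half the number of live cells coupled with $e$ at $g$.

Then $0\le\kappa(e,g)\le4$. For a live crossing cell $e=\{a,b\}$, with $a\in A$, choose
$$\varphi(a,b)=\kappa(e,a)-\kappa(e,b)+
\begin{cases}\beta_v,&e=X_v,\\0,&\text{otherwise}.\end{cases}$$
This lies in $[-5,5]$. It is an integer because $e$ has an even number of live couplings. A non-crossing live cell has bias zero and $\kappa=1/2$ at both ends.

Let $\chi_v=1$ if $X_v$ points into $B$, and $\chi_v=-1$ otherwise. Apply (1) to all couplings between live cells. The chosen biases cancel every linear term except those containing $\beta$. With all other edges fixed as in our optimum, the objective is
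$$\text{constant}-\tfrac12\Big(\#\{\text{broken live couplings}\}-\sum_v\beta_v\chi_v\Big).\tag{4}$$

We claim that, given $\chi$, the least number of broken live couplings is $\mathrm{uncut}(\chi)$. A wire is unbroken exactly when all its cells point into the same side. A square can be made unbroken when $X_v$ and $Y_v$ point into opposite sides. If they point into the same side, the square has a break on each of its two routes between them.

For the upper bound, make all squares unbroken. The wire of a cut arc then needs no break, and the wire of an uncut arc needs one.

For the lower bound, consider an uncut arc from $v$ to $w$. Either its wire has a break, or $Y_w$ points into the same side as $X_v$, and hence as $X_w$. In the second case the square of $w$ has at least two breaks, and only two arcs enter $w$. Distinct uncut arcs can thus be charged to distinct breaks, proving the claim.

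By (4), every optimal orientation gives a minimizer of $\mathrm{cost}_\beta$. An edge query at $X_v$ therefore solves the problem of Lemma 1. Since $m^2/\log m=O(N)$, the theorem follows. ∎

Cai et al. reduce the search by keeping only V-structures whose collider is a candidate neighbor of the target. This does not avoid the worst case. Add a target that is a parent of every gene in the network above. Every gene becomes a candidate, and the list of V-structures is unchanged.

## 5. Exact algorithms

### 5.1. Combining arbitrary V-structures

**Theorem 3.** *For arbitrary weights and a skeleton with edge set $E$, V-structure search can be solved with $2^{|E|/2}\mathrm{poly}(m)$ operations. The best acyclic orientation can be found with $2^m\mathrm{poly}(m)$ operations.*

**Proof.** Greedily split the genes into two parts so that at least half of the edges cross. Enumerate the orientations of the non-crossing edges. For each one, discard the V-structures that contradict it.

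Two remaining V-structures can conflict only on a crossing edge, whose ends are their colliders. Their conflict graph is therefore bipartite, and one minimum cut finds its maximum-weight independent set. Every conflict-free set survives in some iteration, so the best result is optimal.

For the acyclic problem, use the standard recursion over gene orders. Let $w_c(W)$ be the weight of the listed triples with collider $c$ and both endpoints in $W$. Put $f(\varnothing)=0$ and
$$f(W)=\max_{c\in W}\big(f(W\setminus\{c\})+w_c(W\setminus\{c\})\big).$$
Choosing $c$ as the last gene of the order shows that $f(W)$ is the acyclic optimum on $W$. ∎

Since $|E|\le m^2/2$, and $|E|=O(m^{1+\gamma})$ for degree $O(m^\gamma)$, this gives the first three upper bounds in Table 1.

### 5.2. Combining all unshielded triples

If genes have only hidden parents, the mixed graph is entirely bidirected and every unshielded triple is a V-structure. Conflicts are then plentiful, but for equal weights directed cycles give no advantage.

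**Theorem 4.** *Suppose that all unshielded triples are listed, with equal weights. Any orientation can be transformed in polynomial time into an acyclic orientation realizing at least as many triples. Consequently, the optimum is the immorality number of the skeleton, and V-structure search takes time $2^m\mathrm{poly}(m)$.*

**Proof.** For an orientation, let $d_g$ be the in-degree of $g$, let $Q=\frac12\sum_gd_g^2$, and let $T$ count the cyclic triangles. A pair of edges entering a gene is either a realized unshielded triple or part of a transitive triangle. Each transitive triangle contains exactly one such pair. Since $\sum_gd_g$ and the total number of triangles are fixed, the number of realized triples is
$$V=\text{constant}+Q+T .$$

We show that if there is a directed cycle, the pair $(V,Q)$ can be increased lexicographically. Both $V$ and $2Q$ are integers between $0$ and $m^3$, so this suffices.

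Suppose first that $T>0$. Let $\tau(e)$ count the cyclic triangles containing the edge $e$. *Pivoting* at a gene $p$ reverses, in every cyclic triangle through $p$, the edge opposite to $p$. Write $\Delta_p$ for the resulting change. Then
$$\Delta_pd_g=
\begin{cases}
\tau(pg),&p\to g,\\
-\tau(pg),&g\to p,\\
0,&\text{otherwise}.
\end{cases}$$
Each cyclic triangle through $g$ uses one entering and one leaving edge at $g$. Hence $\sum_p\Delta_pd_g=0$, and
$$\sum_p\Delta_pQ=\tfrac12\sum_{p,g}(\Delta_pd_g)^2=\sum_e\tau(e)^2>0 .$$

A pivot destroys a cyclic triangle only by reversing one of its edges. An edge $e$ is reversed by exactly $\tau(e)$ pivots and lies in $\tau(e)$ cyclic triangles. Therefore
$$\sum_p\Delta_pT\ge-\sum_e\tau(e)^2,\qquad\text{and so}\qquad\sum_p\Delta_pV\ge0 .$$
Either some pivot increases $V$, or all pivots preserve $V$ and one of them increases $Q$.

Suppose next that $T=0$. Any directed cycle contains an edge $g\to g'$ with $d_g\ge d_{g'}$. Reversing it increases $Q$ by $d_g-d_{g'}+1\ge1$ and cannot decrease $T$. Hence it increases $V$.

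The running time for the search follows from Theorem 3. ∎

## 6. Conclusions and discussion

Under ETH, the exponent of exact V-structure search is quadratic in the number of genes. It remains nearly quadratic with perfect tests, equal weights and logarithmically many hidden confounders. Requiring acyclicity makes the exponent linear, and costs nothing when all unshielded triples are listed with equal weights.

These are worst-case bounds for the combinatorial step, whose input is the list of V-structures. We do not bound the number of samples needed to recover the lists of Theorem 2 from data. That theorem also leaves a factor $\log m$ between the exponents of the lower and upper bounds. It remains open whether this factor can be removed, and whether a constant number of hidden confounders already forces a superlinear exponent.

## References

Agrawal, A., Lokshtanov, D., Saurabh, S., & Zehavi, M. (2017). Split contraction: The untold story. *STACS*.

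Ailon, N., Charikar, M., & Newman, A. (2008). Aggregating inconsistent information: Ranking and clustering. *Journal of the ACM*, 55.

Alon, N. (1986). Covering graphs by the minimum number of equivalence relations. *Combinatorica*, 6.

Barahona, F. (1982). On the computational complexity of Ising spin glass models. *Journal of Physics A*, 15.

Beneš, V. E. (1964). Optimal rearrangeable multistage connecting networks. *Bell System Technical Journal*, 43.

Cai, R., Zhang, Z., & Hao, Z. (2013). Causal gene identification using combinatorial V-structure search. *Neural Networks*, 43.

Colombo, D., & Maathuis, M. H. (2014). Order-independent constraint-based causal structure learning. *Journal of Machine Learning Research*, 15.

Franquesa Monés, M., Zhang, J., & Uhler, C. (2026). On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

Hyttinen, A., Eberhardt, F., & Järvisalo, M. (2014). Constraint-based causal discovery: Conflict resolution with answer set programming. *UAI*.

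Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

Kowalik, Ł., Lauri, J., & Socała, A. (2018). On the fine-grained complexity of rainbow coloring. *SIAM Journal on Discrete Mathematics*, 32.

Kowalik, Ł., & Socała, A. (2018). Tight lower bounds for list edge coloring. *SWAT*.

Lee, S.-M., & Mitchem, J. (1987). An upper bound for the harmonious chromatic number of a graph. *Journal of Graph Theory*, 11.

Marx, D. (2010). Can you beat treewidth? *Theory of Computing*, 6.

Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI*.

Ott, S., Imoto, S., & Miyano, S. (2004). Finding optimal models for small gene networks. *Pacific Symposium on Biocomputing*.

Radhakrishnan, A., Solus, L., & Uhler, C. (2017). Counting Markov equivalence classes by number of immoralities. *UAI*.

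Richardson, T., & Spirtes, P. (2002). Ancestral graph Markov models. *Annals of Statistics*, 30.

Strobl, E. V., Spirtes, P. L., & Visweswaran, S. (2016). Estimating and controlling the false discovery rate for the PC algorithm using edge-specific p-values. arXiv:1607.03975.
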